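# Monotone Reconfiguration of Labeled Discs Between Separated Hexagonal Arrays at Three Quarters of the Optimal Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monotone Sliding Reconfiguration (MSR), labeled robots must reach their targets one at a time, each in a single continuous move. Geft, Halperin and Nakar found a condition on the start and target positions that guarantees a solution for every labeling. For unit discs, it confines all robots to a constant number of layers. We ask how tightly discs can be stored in a hexagonal array, of unlimited extent and with no aisles, while keeping such a guarantee.

We show that spacing $4/\sqrt3\approx2.31$ suffices. If the start and target positions lie on hexagonal lattices of at least this spacing, in the obstacle-free plane and on opposite sides of an empty lane one robot wide, then every labeling has a solution. These lattices reach three quarters of the optimal packing density. The proof is topological and establishes existence only. It rests on a criterion that covers both lattices and the earlier condition. The constant is optimal for this criterion: a hexagon of 37 discs can be moved into a certain dead-end aisle under every labeling if and only if its spacing is at least $4/\sqrt3$.

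## 1 Introduction

A team of labeled robots is parked in one part of the plane and has to be moved to assigned positions in another. Each robot may slide along any collision-free curve, but only once, and the others stand still while it does so. Finding such a *monotone* plan is the *Monotone Sliding Reconfiguration (MSR)* problem, which Geft, Halperin and Nakar [13] proved NP-hard.

The designer of a parking area chooses the positions but not the labels, so it is natural to look for positions on which *every* labeling is solvable. In a dense array this is a strong demand. The start array is emptied from the outside and the target array is filled from the inside. An arbitrary bijection ties the two orders together.

The hexagonal lattice is the standard way to store discs. For unit-radius discs at spacing 4, a robot can pass between any two others, and any order works. At any smaller spacing, every inner robot is caged by its neighbors. We ask: *how far can the spacing be reduced before the labels start to matter?*

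**Background and related work.** The classical guarantee for monotone plans is a *well-formed environment* [7], in which each robot has a path that avoids all other start and target positions. The work closest to ours is [13], which relaxes this to motion graphs that are *spannable by a forest of full binary trees (SFFBT)*. Binary trees grow faster than area does. As a result, spannable instances of unit discs have depth at most 9 [13], which excludes large hexagonal arrays of any spacing below 4. Further hardness results for labeled monotone plans appear in [5, 14].

Other positive results for dense scenes give up either the labels or monotonicity. Unlabeled pebbles on a connected graph need only one move each [6], and unlabeled discs in a simple polygon can be handled at separation 4 [1, 4]. Farhana, Filtser and Goldshtein [9] reach separation 2, also for labeled discs, but their robots may step aside repeatedly. Their monotone result is unlabeled and uses separation 4. Chinta, Han and Yu [8] route labeled discs on a triangular grid of side $4/\sqrt3$, using many rounds of parallel motion. Geft, Bekris and Yu [12] fill and empty a fully packed grid without relocations, in a model where the planner chooses where each item is stored.

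### Contribution

**Positive results.** Our main result holds for arrays of any size and shape.

**Theorem 1.** *Let $S$ and $T$ be sets of $n$ positions for unit discs in the obstacle-free plane, lying on opposite sides of a line and at distance at least $2$ from it. Suppose that each of $S$ and $T$ is contained in a hexagonal lattice of spacing at least $4/\sqrt3$. Then every labeling has a monotone plan.*

At spacing $4/\sqrt3$ the gap between neighbors is less than 16% of a diameter. The discs cover about 68% of the area, three times as much as at spacing 4. The two lattices may differ in spacing and orientation, and the arrays may have holes.

The proof measures the start and the target separately, by a quantity that we call *flexibility*. Every labeling is solvable when the two flexibilities add up to at least 1 (Theorem 4). Both sides of an SFFBT instance are $\frac12$-flexible, so this criterion contains the existence theorem of [13]. Our main technical step shows that every finite part of the triangular lattice graph is also $\frac12$-flexible (Theorem 5).

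The criterion applies to squares as well.

**Theorem 2.** *Let $S$ and $T$ be sets of $n$ positions for axis-parallel unit squares in the obstacle-free plane, lying on opposite sides of a vertical line and at distance at least $1$ from it. Every labeling has a monotone plan in each of the following cases:*

*(i) $S$ and $T$ lie in the lattice generated by $(\frac43,0)$ and $(\frac23,1)$, which has density $\frac34$;*

*(ii) $S$ and $T$ lie in $\mathbb Z^2$, and one of them is contained in three consecutive rows.*

In case (ii) the other configuration is unrestricted and may be a fully packed block.

**Negative result.** Below spacing $4/\sqrt3$, a hexagonal array is no longer compatible with every $\frac12$-flexible target.

**Theorem 3.** *There is a workspace, consisting of a half-plane and a dead-end aisle with 37 targets, with the following property. Let 37 unit discs start in the half-plane as a hexagonal array of spacing $d\ge2$, placed as in Section 2. Then every labeling has a monotone plan if and only if $d\ge4/\sqrt3$.*

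Theorem 3 uses the walls of the aisle. We do not know whether Theorem 1 itself fails at some smaller spacing.

**Notation and terminology.** The *position* of a robot is its center. Robots may touch but not overlap. We write $R$ for the set of robots, and $S$ and $T$ for the start and target positions. A *labeling* consists of bijections $s:R\to S$ and $t:R\to T$. A hexagonal lattice of *spacing* $d$ is a congruent copy of $d(\mathbb Z+\omega\mathbb Z)$, where $\omega=e^{i\pi/3}$. Joining nearest neighbors gives the 6-regular *triangular lattice graph*. The vertices of a lattice graph are called *sites*.

## 2 An infeasible instance below the threshold

In this section we prove the "only if" part of Theorem 3. The converse is proved in Section 5.

**The workspace and the targets.** The workspace is the union of the half-plane $x\le1$ and the aisle $[1,75]\times[-2,2]$. The targets are the 18 pairs $Q_i=\{(4i-2,1),(4i-2,-1)\}$, for $1\le i\le18$, and the point $(74,0)$.

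**The start positions.** For $0\le j\le5$, let
$$P_{3j+1}=\omega^j\{1,\,3\},\qquad P_{3j+2}=\omega^j\{2,\,2+\omega\},\qquad P_{3j+3}=\omega^j\{1+\omega,\,1+2\omega\}.$$
These 18 pairs and the point $0$ partition the 37 sites within three steps of the origin. We scale this hexagon by $d$ and translate it so that all its sites lie in $x\le-2$.

**Lemma 1.** *If $2\le d<4/\sqrt3$, then some labeling has no monotone plan.*

*Proof.* Send the robots of $P_i$ to $Q_i$, and send the central robot $r^*$ to $(74,0)$. Suppose that a plan exists, and consider the move of $r^*$. It crosses each line $x=4i-2$ at a point with $|y|\le1$. Hence some target in $Q_i$ is still empty, and some position $p_i\in P_i$ is still occupied. Let $\Gamma$ be the closed polygon $p_1p_2\cdots p_{18}$.

Before scaling, the differences between points of $P_1$ and $P_2$, of $P_2$ and $P_3$, and of $P_3$ and $P_4$ all belong to $\pm\{1,\ 1-\omega,\ 1+\omega,\ 1-2\omega\}$. These numbers have modulus $1$ or $\sqrt3$. By rotational symmetry, every side of $\Gamma$ has length at most $\sqrt3\,d<4$. Every point of $\Gamma$ is therefore at distance less than 2 from an occupied position, so the path of $r^*$ does not meet $\Gamma$.

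Seen from the center of the hexagon, the points of $P_1,P_2,P_3,P_4$ have arguments in $\{0\}$, $[0,\frac\pi6)$, $[\frac\pi6,\frac\pi3)$ and $\{\frac\pi3\}$, respectively. Thus $\Gamma$ winds once around $s(r^*)$. It lies in $x\le-2$, so it does not wind around $t(r^*)$. This is a contradiction. ∎

## 3 Flexible pebble motion graphs

A *pebble motion graph* is a graph $G$ with two disjoint $n$-element sets of vertices, $S$ and $T$. A move takes a robot along a path that contains no other robot. For convenience, we allow $G$ to be infinite. We fix a vertex $z\notin S\cup T$, called the *hub*.

**Definition 1.** A set $A\subseteq S$ is *clear* if every $p\in S$ has a path to $z$ that avoids $T$ and $A\setminus\{p\}$. Clear subsets of $T$ are defined by exchanging the roles of $S$ and $T$.

We use topology to measure how rich the family of clear sets is. A *complex* $K$ on a finite ground set $U$ is a family of subsets of $U$, called *faces*, that is closed under taking subsets. It is *void* if it has no face, not even $\emptyset$. It is a *cone* with *apex* $v$ if $\sigma\in K$ implies $\sigma\cup\{v\}\in K$. For $X\subseteq U$, the faces contained in $X$ form a complex $K[X]$ on $X$.

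Let $h_i(K)=\tilde H_{i-1}(K;\mathbb Q)$ be the reduced homology carried by the faces of size $i$, and put
$$\eta(K)=\min\{i: h_i(K)\ne0\},$$
where $\min\emptyset=\infty$. We use the following standard facts. Void complexes and cones have $\eta=\infty$. The complex $\{\emptyset\}$ has $\eta=0$, and two isolated points have $\eta=1$. For complexes on disjoint ground sets, the *join* $K*K'=\{\sigma\cup\sigma':\sigma\in K,\ \sigma'\in K'\}$ satisfies $\eta(K*K')=\eta(K)+\eta(K')$.

**Definition 2.** The set $S$ is *$\lambda$-flexible* if there is a non-void complex $K$ on $S$, all of whose faces are clear, such that $\eta(K[X])\ge\lambda|X|$ for every $X\subseteq S$. The same definition applies to $T$.

Flexibility does not depend on the labeling.

### 3.1 Solving a flexible instance

As in [13], we split the robots into a set $B$ that moves first and a set $A$ that moves afterwards.

**Lemma 2.** *If $R$ has a partition into sets $B$ and $A$ such that $s(A)$ and $t(B)$ are clear, then there is a monotone plan.*

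*Proof.* Since $s(A)$ is clear, each vertex of $s(B)$ is at finite distance from $z$ in $G-T-s(A)$. Move the robots of $B$ in nondecreasing order of this distance. A robot $r\in B$ first follows a shortest path to $z$ in that graph. The other start positions on this path have already been vacated. It then continues to $t(r)$ along a path that avoids $S$ and $t(B)\setminus\{t(r)\}$, which exists because $t(B)$ is clear.

Next move the robots of $A$, in nonincreasing order of the distance from $z$ to their targets in $G-S-t(B)$. A robot $r\in A$ can reach $z$ because $s(A)$ is clear. It then follows a shortest path to $t(r)$ in $G-S-t(B)$. The other targets on this path belong to robots that move later. ∎

To find the partition we use the topological Hall theorem of Aharoni and Haxell [2], in the homological form due to Meshulam [16, 17].

> **Topological Hall theorem.** Let $L$ be a non-void complex whose ground set is partitioned into $V_1,\dots,V_n$. If $\eta\big(L[\bigcup_{i\in I}V_i]\big)\ge|I|$ for every $I\subseteq\{1,\dots,n\}$, then some face of $L$ meets every $V_i$.

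We apply it to a join, a device known from the study of cooperative colorings [3].

**Theorem 4.** *If $S$ is $\lambda$-flexible, $T$ is $\mu$-flexible and $\lambda+\mu\ge1$, then every labeling has a monotone plan.*

*Proof.* Let $K_S$ and $K_T$ be the complexes from Definition 2. Put $L=K_S*K_T$, and let $V_r=\{s(r),t(r)\}$ for $r\in R$. For $I\subseteq R$,
$$\eta\Big(L\big[\textstyle\bigcup_{r\in I}V_r\big]\Big)=\eta\big(K_S[s(I)]\big)+\eta\big(K_T[t(I)]\big)\ge|I|.$$
Hence some face $\sigma$ meets every $V_r$. Let $A=\{r:s(r)\in\sigma\}$ and $B=R\setminus A$. Then $s(A)\in K_S$ and $t(B)\in K_T$, so Lemma 2 applies. ∎

### 3.2 Spannable graphs are flexible

**Lemma 3.** *Suppose that some disjoint pairs are chosen in $S$, and that every subset of $S$ containing no whole pair is clear. Then $S$ is $\frac12$-flexible. The same holds for $T$.*

*Proof.* Let $K$ consist of the sets that contain no whole pair. If $X$ is a union of pairs, then $K[X]$ is a join of $|X|/2$ two-point complexes, so $\eta(K[X])=|X|/2$. Otherwise $K[X]$ is a cone. ∎

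In an SFFBT graph, the vertices outside $S\cup T$ form a connected set $Z$. Each of $S$ and $T$ is spanned by full binary trees whose leaves are adjacent to $Z$. Choose $z\in Z$ and pair up siblings. If $A$ contains no two siblings, then from any node we can descend to a leaf through children outside $A$. Thus $S$ and $T$ are both $\frac12$-flexible.

## 4 Flexibility of the triangular lattice

Let $H$ be the triangular lattice graph or the square grid graph. A finite set $A$ of sites is *safe* if $H-A$ is connected and every site has a neighbor outside $A$. Subsets of safe sets are safe. For a finite set $X$ of sites, let $K_H[X]$ be the complex of safe subsets of $X$.

The triangular lattice is a union of horizontal rows. We call a site *even* or *odd* according to the parity of its row.

**Theorem 5.** *Let $H$ be the triangular lattice graph. Let $X$ be a finite set of sites, with even part $X_0$ and odd part $X_1$. Then*
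$$\eta(K_H[X])\ge\max\{|X_0|,|X_1|\}\ge|X|/2.$$

### 4.1 Preliminaries

We bound $\eta$ by examining sites one at a time. This use of decision trees goes back to [10, 15], and Meshulam [17] uses exact sequences in a similar way.

For a complex $K$ on $U$, define
$$\operatorname{cost}(K)=|U|-\eta(K).$$
Void complexes and cones have cost $-\infty$. A complex on the empty ground set has cost at most 0.

For $\sigma\subseteq U$, let $K/\sigma=\{\tau\subseteq U\setminus\sigma:\tau\cup\sigma\in K\}$, a complex on $U\setminus\sigma$. For $v\in U$, write $K/v=K/\{v\}$ and $K-v=K[U\setminus\{v\}]$. To *exclude* $\sigma$ from $K$ is to remove all faces that contain $\sigma$, keeping the ground set.

**Lemma 4.** *(a) For $v\in U$, we have $\operatorname{cost}(K)\le\max\{\operatorname{cost}(K/v),\ 1+\operatorname{cost}(K-v)\}$.*

*(b) If $K'$ is obtained from $K$ by excluding $\sigma_1,\dots,\sigma_m$, then*
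$$\operatorname{cost}(K')\le\max_{D\subseteq\{1,\dots,m\}}\Big(|D|+\operatorname{cost}\big(K/\textstyle\bigcup_{j\in D}\sigma_j\big)\Big).$$

*Proof.* Let $K'$ be obtained by excluding a single set $\sigma$. The quotient of the augmented chain complexes of $K$ and $K'$ is that of $K/\sigma$, shifted by $|\sigma|$. This gives the exact sequence
$$h_{i+1-|\sigma|}(K/\sigma)\to h_i(K')\to h_i(K)\to h_{i-|\sigma|}(K/\sigma).$$
For $\sigma=\{v\}$, exactness at $h_i(K)$ gives $\eta(K)\ge\min\{\eta(K-v),\ \eta(K/v)+1\}$, which is (a).

Exactness at $h_i(K')$ gives $\eta(K')\ge\min\{\eta(K),\ \eta(K/\sigma)+|\sigma|-1\}$, which is (b) for $m=1$. For larger $m$, let $K''$ be obtained by excluding $\sigma_1,\dots,\sigma_{m-1}$. Then $K''/\sigma_m$ is obtained from $K/\sigma_m$ by excluding the sets $\sigma_j\setminus\sigma_m$ for $j<m$. Apply the case $m=1$ to $K''$, and then induction to $K''$ and $K''/\sigma_m$. ∎

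We describe applications of Lemma 4(a) as follows. A *state* declares each site *free*, *blocked* or *undecided*, with all but finitely many sites free. Its complex has the undecided sites as ground set. To *probe* an undecided site $v$ is to branch into two outcomes:

- $v$ becomes blocked, we pass to $K/v$, and we pay nothing;
- $v$ becomes free, we pass to $K-v$, and we pay 1.

For any adaptive sequence of probes, the initial cost is at most the maximum, over all branches, of the payment plus the final cost. Branches that reach a void complex or a cone can be *discarded*.

The next lemma handles the last probes. A *free component* is a component of the graph induced by the free sites. Exactly one free component is infinite.

**Lemma 5.** *Consider a state in which*

*(i) every undecided site has a free neighbor, and*

*(ii) any two adjacent undecided sites are adjacent to a common free component.*

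*Let $C$ consist of the sets $\sigma$ of undecided sites such that deleting $\sigma$ and the blocked sites leaves $H$ connected. Then $C$ is a complex, and its cost is at most the number of finite free components.*

*Proof.* By (i), $C$ is closed under taking subsets. Both assumptions survive any probe. We use induction on the number of undecided sites. If there are none, the cost is at most 0.

Let $v$ be undecided. If $v$ is adjacent to at least two free components, probe it. The blocked outcome leaves the free components unchanged. The free outcome lowers the number of finite ones, which covers the payment.

Otherwise $v$ is adjacent to exactly one free component $Q$. By (ii), every neighbor of $v$ that is not blocked lies in $Q$ or is adjacent to $Q$. Any path through $v$ can therefore be rerouted through $Q$. So $C$ is void or a cone with apex $v$. ∎

### 4.2 Proof of Theorem 5

A translation of the lattice exchanges even and odd sites, so it suffices to prove that
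$$\operatorname{cost}(K_H[X])\le|X_0|.$$
Initially the sites of $X$ are undecided and all other sites are free. We decide the even sites first, and then charge all further payments to the blocked even sites.

**Step 1: the even rows.** Probe every site of $X_0$, and let $W$ be the set of those that become blocked. We have paid $|X_0|-|W|$. It remains to show that the resulting complex has cost at most $|W|$.

A *wall edge* is a pair of adjacent sites of $W$. A *run* is a maximal set of consecutive sites of $W$ in a row. If there are $e$ wall edges and $\rho$ runs, then $|W|=e+\rho$.

**Step 2: dropping the conditions at even sites.** Call a finite set $A$ *almost safe* if $H-A$ is connected and every *odd* site has a neighbor outside $A$. Let $K^\circ$ consist of the sets $\sigma\subseteq X_1$ for which $W\cup\sigma$ is almost safe. This is a complex, because each site of such a set $\sigma$ has a neighbor outside $W\cup\sigma$.

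Call a site of $W$ a *middle* site if both of its row neighbors are in $W$. An almost safe set $W\cup\sigma$ fails to be safe exactly when $\sigma$ contains all four odd neighbors of some middle site. Hence the complex left by Step 1 is obtained from $K^\circ$ by excluding those quadruples that lie in $X_1$.

We apply Lemma 4(b). Fix a set $D$ of middle sites whose odd neighbors all lie in $X_1$, and declare these neighbors blocked. From now on, the complex of a state consists of the sets of undecided sites that form an almost safe set together with the blocked sites. We must show that the current state has cost at most
$$|W|-|D|=(e-|D|)+\rho. \tag{1}$$

We spread the amount $e-|D|$ over the odd sites. An odd site $x$ has a pair of neighbors in the row above and a pair in the row below. Let $a(x)\in\{0,1,2\}$ be the number of these pairs that are wall edges, and let $b(x)$ be the number of neighbors of $x$ in $D$. The *credit* of $x$ is
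$$c(x)=\frac{a(x)}2-\frac{b(x)}4.$$
A pair that contains a middle site is a wall edge. Hence $b(x)\le2a(x)$ and $c(x)\ge0$. Each wall edge is counted by two odd sites, and each site of $D$ by four, so
$$\sum_x c(x)=e-|D|. \tag{2}$$
Note that $b(x)>0$ only if $x$ is blocked.

**Step 3: tunnels.** Two consecutive sites in an odd row have two common neighbors, one above and one below. These form the *gate* between them. The gate is *closed* if both of its sites are in $W$, and *open* otherwise. The four even neighbors of an odd site make up its left gate and its right gate.

A *tunnel* of length $k\ge1$ is a maximal sequence $x_0,\dots,x_k$ of consecutive odd sites, from left to right, such that the $k$ gates between them are closed. Tunnels are pairwise disjoint. The sites $x_0$ and $x_k$ are the *ends* of the tunnel, and the others are *inner*. The outer gate of an end is open. We call the end *narrow* if this gate has one free site, and *wide* if it has two.

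The following tunnel has length 3, a wide left end and a narrow right end. Here `#` marks a site of $W$ and `o` marks a free even site.

```
even row    o     #     #     #     #
odd row        x0    x1    x2    x3
even row    o     #     #     #     o
```

The value $a(x)$ is 2 at an inner site, 1 at a narrow end and 0 at a wide end. Thus a tunnel $\tau$ of length $k$ with $w$ wide ends has total credit
$$c(\tau)=k-\frac w2-\frac14\sum_{x\in\tau}b(x). \tag{3}$$

We call a tunnel *settled* if the following conditions hold.

- **(S1)** No two consecutive sites of the tunnel are undecided.
- **(S2)** Every inner site has a free row neighbor that is joined to a free end by free sites of the tunnel.

A tunnel is *exceptional* if $k=1$ and both ends are wide.

**Claim.** *Let $\tau$ be a tunnel that is not exceptional. We can probe sites of $\tau$ so that, on every branch that is not discarded, $\tau$ becomes settled and we pay at most $c(\tau)+w'/2$. Here $w'$ is the number of wide ends of $\tau$ that are free afterwards.*

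*Proof of the claim.* First let $k=1$, so that (S2) is vacuous. If one of the two sites is already decided, we do nothing. Otherwise $b$ vanishes on $\tau$. If both ends are narrow, then $c(\tau)=1$ and we probe either end. If one end is wide, then $c(\tau)=\frac12$ and we probe the wide end. A payment of 1 then comes with $w'=1$.

Now let $k\ge2$. Suppose that at some point $x_i$ and $x_j$ are blocked, with $j\ge i+2$. The sites between them are then cut off from the rest of the lattice. If any of them is left unblocked, connectivity fails. If all are blocked, then $x_{i+1}$ has no unblocked neighbor. The complex is therefore void, and we discard the branch. So we may always assume that $\tau$ has at most two blocked sites, and that two such sites are consecutive.

Probe each end that is undecided. Put $y=x_1$ if $x_0$ is blocked, and $y=x_{k-1}$ otherwise. Then probe all undecided sites of $\tau$ other than $y$. Both ends are now decided, so by (3) we are allowed to pay $k-\Delta$, where
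$$\Delta=\frac12\,(\text{number of blocked wide ends})+\frac14\sum_{x\in\tau}b(x).$$
Only blocked sites contribute to $\Delta$. We stop in the following two cases.

1. *The site $y$ is undecided and no site of $\tau$ is blocked.* We have paid at most $k$, and $\Delta=0$. All sites of $\tau$ other than $y$ are free, so $\tau$ is settled.

2. *The site $y$ is undecided and the only blocked site of $\tau$ is an end.* By the choice of $y$, this end is adjacent to $y$. The only unblocked neighbor of $y$ is its other row neighbor $y'$, which is free. Blocking $y$ therefore preserves connectivity. Both odd neighbors of $y$ have a free neighbor: each end has one in its outer gate, and if $y'$ is inner then the next site of $\tau$ is free. Hence the complex is void or a cone with apex $y$, and we discard the branch.

In all other cases we probe $y$ if it is undecided. Now all of $\tau$ is decided. Since at most two sites are blocked, and they are consecutive, $\tau$ is settled.

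Each blocked site contributes at most $\frac12$ to $\Delta$. Indeed, a wide end has $b=0$ and a narrow end has $b\le2$. A blocked inner site has a free row neighbor, and the gate between the two contains no site of $D$, so again $b\le2$. Three cases remain.

3. *No inner site is blocked.* Had $y$ been undecided, we would have stopped in case 1 or 2. So $y$ was free from the beginning, and we did not pay for it. Either no end is blocked, in which case we paid at most $k$ and $\Delta=0$, or one end is blocked, in which case we paid at most $k-1$ and $\Delta\le\frac12$.

4. *Exactly one site is blocked, and it is inner.* Both of its row neighbors are free, so neither of its gates meets $D$. Thus $\Delta=0$, and we paid at most $k$.

5. *Two sites are blocked.* We paid at most $k-1$, and $\Delta\le1$.

This proves the claim. ∎

We apply the claim to all non-exceptional tunnels in turn. Let $p_L$ and $p_R$ be the resulting numbers of free wide left ends and free wide right ends of these tunnels. By (2), and since credits are nonnegative, Step 3 pays at most
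$$e-|D|+\frac{p_L+p_R}2.$$

**Step 4: exceptional tunnels.** Assume that $p_L\ge p_R$. Otherwise, exchange left and right in the rest of the proof.

In each exceptional tunnel, probe the left end if it is undecided. Now every tunnel is settled. Let $q$ be the payment in this step, and let $p$ be the total number of free wide left ends. Then $p\ge p_L+q$, so Steps 3 and 4 together pay at most
$$e-|D|+p. \tag{4}$$

**Step 5: joining the free components.** Every odd site now has a free neighbor. For inner sites of tunnels this follows from (S2), and every other odd site has an open gate. Being almost safe has thus become a matter of connectivity alone. Moreover, two adjacent undecided sites are consecutive odd sites, and the gate between them is open by (S1). So they have a common free neighbor. By Lemma 5, the remaining cost is at most the number of finite free components.

To count these components, call the free site immediately to the left of a run a *head*. There are $\rho$ heads. Every finite free component contains an even site: a free inner site is joined to a free end by (S2), and every other odd site has an open gate. Walking to the right from this even site, we find a head in the component.

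The outer gate of a free wide left end $x$ consists of two heads, both adjacent to $x$. We *mark* the lower one. Since $x$ is the upper right neighbor of the marked head, exactly $p$ heads are marked. Each marked head lies in the same free component as a head in a higher row. Hence a highest head of a finite free component is unmarked, and there are at most $\rho-p$ such components.

Adding $\rho-p$ to (4) gives the bound (1). This completes the proof of Theorem 5. ∎

### 4.3 The square grid

For the square grid we obtain the following bounds. The proof is in Appendix A.

**Lemma 6.** *Let $H$ be the square grid graph and let $X$ be a finite set of sites. Then $\eta(K_H[X])\ge|X|/3$. If $X$ lies in three consecutive rows, then $\eta(K_H[X])\ge2|X|/3$.*

## 5 Application to discs and squares

### 5.1 Constructing the motion graph

In each of our settings, a robot can slide between two adjacent sites even when all other sites are occupied.

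- *Discs on a hexagonal lattice of spacing $d\ge4/\sqrt3$.* Use the straight segment. Every other site is at distance at least $\sqrt3\,d/2\ge2$ from it.
- *Squares on the lattice of Theorem 2(i).* The steps $\pm(\frac43,0)$, $\pm(\frac23,1)$ and $\pm(-\frac23,1)$ define a triangular lattice graph. Horizontal steps are straight. From $(0,0)$ to $(\frac23,1)$, go through $(\frac13,0)$ and $(\frac13,1)$. On the vertical part, the closest other sites of these two rows are $(\frac43,0)$ and $(-\frac23,1)$, both at horizontal distance 1. The remaining steps are symmetric.
- *Squares on $\mathbb Z^2$.* Use the straight segment.

Let $\ell$ be the separating line, which is vertical in the case of squares. Along each of these motions, the signed distance to $\ell$ is monotone. By the distance assumption, a robot centered on $\ell$ or on the side of $S$ overlaps no robot at a position of $T$, and vice versa.

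We define a pebble motion graph $G$ whose hub $z$ is a point of $\ell$. It contains the sites of the start lattice that lie strictly on the side of $S$, together with the lattice edges between them. If such a site $u$ has a lattice neighbor $v$ on or beyond $\ell$, we add the edge $uz$. A robot traverses this edge by moving towards $v$ until it reaches $\ell$, and then along $\ell$ to $z$. The target lattice is treated in the same way on the other side.

The motion along an edge of $G$ overlaps no robot at a start or target position other than the ends of that edge. Hence a monotone plan in $G$ gives one in the plane.

**Lemma 7.** *Every safe subset of $S$, or of $T$, is clear in $G$.*

*Proof.* Let $A\subseteq S$ be safe in the start lattice graph $H$, and let $p\in S$. The site $p$ has a neighbor in the connected graph $H-A$, and this graph contains sites beyond $\ell$. Follow a path from $p$ to such a site, avoiding $A\setminus\{p\}$. Replace its first step onto or across $\ell$ by the edge to $z$, and stop there. The argument for $T$ is the same. ∎

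### 5.2 Proofs of the main results

*Proof of Theorems 1 and 2.* In Theorem 1 and Theorem 2(i), both $S$ and $T$ are $\frac12$-flexible by Theorem 5 and Lemma 7. In Theorem 2(ii), one of them is $\frac13$-flexible and the other is $\frac23$-flexible, by Lemmas 6 and 7. In each case Theorem 4 applies. ∎

*Proof of Theorem 3.* By Lemma 1, it remains to treat $d\ge4/\sqrt3$. Let $\ell$ be the line $x=0$, let $z=(0,0)$, and build the start side of $G$ as above. Its motions stay in the workspace, and $S$ is $\frac12$-flexible.

On the target side, add the vertices $z_i=(4i,0)$ for $1\le i\le18$, and put $z_0=z$. Join each target of $Q_i$ to $z_{i-1}$ and to $z_i$. Starting from the target, these edges are traversed by a horizontal segment followed by a vertical one. Finally, join $z_{18}$ to $(74,0)$ by a straight segment. Each of these motions stays in the workspace and keeps distance at least 2 from all other start and target positions.

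A set of targets that contains no whole pair $Q_i$ is clear. So $T$ is $\frac12$-flexible by Lemma 3, and Theorem 4 applies. ∎

## 6 Conclusion

Labeled discs need neither aisles nor bounded depth for a monotone plan to be guaranteed. Two separated hexagonal arrays, at up to three quarters of the optimal density, are compatible under every labeling. Such arrays and the binary forests of [13] satisfy the same inequality, $\eta(K[X])\ge|X|/2$.

**Additional results.** Flexibility concerns each side separately, so a start of one kind can be combined with a target of another, as long as they share a hub. The positions in Theorem 1 also need not be exact. On a lattice of spacing $d$, each position may be displaced by up to $\varepsilon=(\sqrt3\,d-4)/4$, provided the displaced positions satisfy the separation assumption. The segment between two adjacent displaced sites then keeps distance at least $\sqrt3\,d/2-2\varepsilon=2$ from all other sites, and the proof is unchanged.

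**Future work and open problems.** Given the partition $(B,A)$, Lemma 2 produces the order of the moves by two breadth-first searches. Our proof gives no polynomial-time method for finding the partition. Is there one?

We also do not know whether Theorem 1 holds for $2\le d<4/\sqrt3$, or whether its lattice assumption can be replaced by a minimum distance of $4-\varepsilon$ for some $\varepsilon>0$. Finally, the question from [13] about two fully packed square blocks remains open. By Theorem 4, all their labelings would be solvable if such blocks were $\frac12$-flexible, whereas Lemma 6 gives only $\frac13$.

## A Missing proof

*Proof of Lemma 6.* We first show that $\operatorname{cost}(K_H[X])\le|X\cap P|$ in each of two situations:

- (a) $P=\{(x,y):x+y\not\equiv j\pmod3\}$ for a fixed $j$;
- (b) $X$ lies in three consecutive rows, and $P$ is the central one.

In both, $P$ induces a disjoint union of two-way infinite paths. Probe all of $X\cap P$. Let $W$ be the set of blocked sites, and suppose that it forms $\rho$ runs along these paths. At most $|W|-\rho$ sites of $W$ are *middle* sites, that is, have both path neighbors in $W$. It suffices to show that the remaining cost is at most $|W|$.

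In (a), the sites outside $P$ are pairwise non-adjacent. Each has a free neighbor in $P$, since otherwise the complex is void. In (b), every site outside $P$ is adjacent to the infinite free component. In both situations, the assumptions of Lemma 5 hold and every finite free component meets $P$. Orient each path. A finite free component then contains the site just before some run, so there are at most $\rho$ such components.

The current complex is obtained from the complex $C$ of Lemma 5 by excluding, for each middle site, its two neighbors outside $P$, whenever both are undecided. Blocking undecided sites affects neither the assumptions of Lemma 5 nor the free components. By Lemmas 4(b) and 5, the remaining cost is at most $(|W|-\rho)+\rho=|W|$, as required.

In (a) we can choose $j$ so that $|X\cap P|\le2|X|/3$. This proves the first statement.

For the second statement we need one more bound. It comes from growing the free region outwards, as in greedy constructions of spanning trees with many leaves [11]. Call a site *served* if it is adjacent to the infinite free component. We claim that in any state, the complex defined by safety has cost at most the number of unserved sites.

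We use induction on the number of undecided sites. If there are none, the cost is at most 0. If there are some but none is served, the complex is void. Otherwise, let $v$ be a served undecided site. If all neighbors of $v$ are served, the complex is void or a cone with apex $v$. If not, probe $v$. The blocked outcome leaves the served sites unchanged, and the free outcome serves at least one more site. This proves the claim.

Now let $X$ lie in three consecutive rows. In the initial state, an unserved site lies in the central row and has both vertical neighbors in $X$. The cost is therefore at most the number of sites of $X$ in the top row, and at most the number in the bottom row. By (b), it is also at most the number in the central row. Hence $\operatorname{cost}(K_H[X])\le|X|/3$, which gives $\eta(K_H[X])\ge2|X|/3$. ∎
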